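# Generation from Single-Token Predictors: Universal Mixing Bounds and a Self-Stopping Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that predicts one token from all the others can generate by Gibbs sampling. On strongly dependent data this can take exponential time, so known guarantees assume weak dependence or few modes. We show that no assumption on the data is needed if training strings are corrupted at a random rate that is hidden from the model. For every distribution on strings of length $n$, over any finite alphabet, corrupting an $\varepsilon$ fraction of the examples gives a Gibbs sampler with relaxation time at most $\pi^2n^2/\varepsilon$. The constant $\pi^2$ is optimal among all data-independent corruptions. For a second law of the rate, we construct a Gibbs sampler that revises surprising tokens and computes its own stopping probability. It samples the uncorrupted distribution to error $\gamma$ in $O(n\log(n/\gamma))$ expected model calls. Both samplers tolerate mutually incompatible conditionals with per-token excess loss of order $n^{-2}$, up to logarithms, and for the second law this order is necessary. Training the same predictors on corruption trajectories gives a sample complexity with no dependence on $n$ beyond the size of the model class.

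## 1 Introduction

Predicting one coordinate from the rest is a classical way to fit a high-dimensional distribution without computing a normalizing constant. It underlies pseudolikelihood [3], dependency networks [11] and masked language models [8]. The natural way to generate from such a model is Gibbs sampling [11, 22].

Both training and generation depend on how fast the Gibbs sampler mixes. Koehler, Heckett and Risteski [14] control the error of pseudolikelihood through approximate tensorization of entropy, and Li et al. [16] relate the statistical efficiency of masked prediction to mixing. Sana et al. [20] prove fast mixing for masked language models with bounded cross-token influence, and exponentially slow escape from basins at low temperature. Koehler, Lee and Vuong [15] accommodate a limited number of modes by initializing at training examples. The insensitivity of masked prediction to modes is also studied in [4].

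Models that handle arbitrary data ask more of the network. Autoregressive and masked diffusion models learn the conditionals of many different marginals [18]. Uniform-state diffusion models [1] learn a family of distributions indexed by a noise level, which is supplied as an input. They admit samplers with a nearly linear number of steps [6]. For Gaussian noise, this input can be removed when the data are low-dimensional [7, 12]. None of these works shows that the single-token conditionals of one distribution can suffice for arbitrary data.

**Setting.** Let $\Sigma$ be an alphabet of size $q\ge2$, and let $p$ be any distribution on $\Sigma^n$, with $n\ge2$. A *single-token predictor* is a collection of strictly positive conditional laws $\hat p_i(\cdot\mid y_{-i})$ on $\Sigma$, one for each position $i$. It sees every token except the one it predicts, and it has no other input. Its conditionals need not belong to any joint distribution. One *call* returns the $n$ conditionals at a given string, as in the architectures of [21]. Training examples may be corrupted by a channel that does not depend on $p$. We ask:

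> *Can a single-token predictor be trained to generate every distribution in polynomially many calls? If so, how fast can Gibbs sampling be, and how accurate must the predictor be?*

**The obstruction.** Suppose that $p$ is supported on two strings that differ everywhere. The Gibbs sampler never moves, and the conditionals at these strings do not depend on their weights. Independent noise at a fixed rate connects the two strings, but only through a region of exponentially small probability. The remedy studied here is to make the rate itself random.

**Contributions.**

- **Universal rapid mixing.** We bound the relaxation time of the corrupted distribution by an integral that depends only on the law of the rate (Theorem 3.1). One fixed channel moves every $p$ by at most $\varepsilon$ and gives relaxation time at most $\pi^2n^2/\varepsilon$ (Corollary 3.2).
- **Matching lower bounds.** No data-independent channel improves the constant $\pi^2$, and no $\varepsilon$-approximation of any kind improves the order (Theorem 3.4). For binary strings, the corresponding optimal constant for tensorization of entropy has order $n^2/\varepsilon$ (Proposition 3.5).
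- **A self-stopping sampler.** A geometric number of token replacements can be undone using the conditionals alone. This gives a sampler for $p$ itself with $O(n\log(n/\gamma))$ expected calls (Theorem 4.3), and a local criterion for rapid mixing (Corollary 4.2).
- **Learned conditionals.** We bound the effect of prediction errors on both samplers (Theorem 5.1). The bound for the second is optimal up to a logarithm (Theorem 5.2). A trajectory likelihood attains the usual maximum likelihood rate (Theorem 5.3).

**Related techniques.** Our mixing proof uses the decomposition of variance over mixture components familiar from simulated tempering [10]. Qin and Risteski [19] apply it with a continuous temperature to Gaussian mixtures. In those chains the temperature is part of the state. Olesker-Taylor and Zanetti [17] show that every graph carries a reversible chain with relaxation time $O(\mathrm{diam}^2/\varepsilon)$, provided its stationary law may be perturbed by $\varepsilon$. Their chain is built from a weighted spanning tree adapted to the target. Here the chain must be the Gibbs sampler, and the perturbation must be applied to samples without knowledge of $p$.

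**Organization.** Section 2 defines the chains and the corruption. Sections 3 and 4 assume exact conditionals, and Section 5 treats learned ones. The proofs are in the appendix.

**Notation.** We write $\mu$ for the uniform law on $\Sigma$, $\mu^n$ for the uniform law on $\Sigma^n$, and $\delta_x$ for a point mass. For a law $\nu$ on $\Sigma^n$, $\nu_i(\cdot\mid y_{-i})$ is its conditional at position $i$. Inequalities between laws are pointwise. Total variation is denoted by $\mathrm{TV}$, and $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

## 2 Background

**Gibbs sampling.** One step of the Gibbs sampler $P$ for $\nu$ picks a uniform position $i$ and redraws $y_i$ from $\nu_i(\cdot\mid y_{-i})$. For $f:\Sigma^n\to\mathbb R$, define

$$
\mathcal D_\nu(f)=\sum_{i=1}^n\mathbb E_\nu\mathrm{Var}(f\mid Y_{-i})=\sum_{i=1}^n\min_{c_i}\ \mathbb E_\nu\big(f(Y)-c_i(Y_{-i})\big)^2. \tag{1}
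$$

The relaxation time, or inverse spectral gap, is

$$
t_{\rm rel}(\nu)=\sup_{f:\ \mathrm{Var}_\nu(f)>0}\frac{n\,\mathrm{Var}_\nu(f)}{\mathcal D_\nu(f)}.
$$

Since $P$ is an average of orthogonal projections, its spectrum is nonnegative. Any initial law $\rho\le M\nu$ therefore satisfies

$$
\mathrm{TV}(\rho P^t,\nu)\le\tfrac12\sqrt M\,e^{-t/t_{\rm rel}(\nu)}. \tag{2}
$$

**Corruption at a hidden rate.** Let $w$ be a law on $[0,1]$, other than $\delta_0$. Draw $X\sim p$ and $\Theta\sim w$ independently. Replace each token of $X$ by a uniform token, independently with probability $\Theta$. The resulting string $Y$ has law

$$
\bar p=\mathbb E\,\nu_{X,\Theta},\qquad \nu_{x,\theta}=\bigotimes_{i=1}^n\big((1-\theta)\delta_{x_i}+\theta\mu\big). \tag{3}
$$

This law has full support.

**Training loss.** The predictor is trained to predict $Y_i$ from $Y_{-i}$, and it is not told $\Theta$. The log loss is minimized by the conditionals $\bar p_i$. The per-token excess loss is

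$$
\eta=\frac1n\sum_{i=1}^n\eta_i,\qquad \eta_i=\mathbb E_{\bar p}\,\mathrm{KL}\big(\bar p_i(\cdot\mid Y_{-i})\,\big\|\,\hat p_i(\cdot\mid Y_{-i})\big). \tag{4}
$$

## 3 Universal Mixing with Exact Conditionals

For each string $x$, the map $\theta\mapsto\nu_{x,\theta}$ is a curve of product measures from $\delta_x$ to $\mu^n$. All these curves have the same endpoint. They also have the same Fisher information per token,

$$
I(\theta)=\frac{q-1}{\theta\,\big(q-(q-1)\theta\big)}\le\frac1{\theta(1-\theta)}.
$$

These two facts give a bound that does not involve $p$ (proof in Appendix A.1).

**Theorem 3.1 (Relaxation time under hidden-rate corruption).** *Let $W$ be the distribution function of $w$, and let $w'$ be the density of its absolutely continuous part. For every $p$,*

$$
t_{\rm rel}(\bar p)\le n+n^2\Lambda(w),\qquad \Lambda(w)=\int_0^1\frac{W(\theta)\,I(\theta)}{w'(\theta)}\,d\theta .
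$$

Let $A$ be the arcsine law, with density $1/(\pi\sqrt{\theta(1-\theta)})$. It is the law of the rate under the cosine schedule, whose relation to Fisher information is noted in [24]. The next result evaluates the bound (proof in Appendix A.2).

**Corollary 3.2 (Three rate laws).** *For every $p$, the following hold.*

1. *If $w$ is uniform on $[0,1]$, then $t_{\rm rel}(\bar p)\le n+n^2\log q$.*
2. *If $w\ge\varepsilon A$, then $t_{\rm rel}(\bar p)\le\pi^2n^2/\varepsilon$.*
3. *If $w=(1-\varepsilon)\delta_0+\varepsilon A$, then in addition $\mathrm{TV}(\bar p,p)\le\varepsilon$ and $\bar p\ge\frac{\varepsilon}{2\sqrt n}\mu^n$. Consequently,*

$$
\mathrm{TV}(\mu^nP^t,p)\le\varepsilon+\frac{n^{1/4}}{\sqrt{2\varepsilon}}\exp\Big(-\frac{\varepsilon t}{\pi^2n^2}\Big).
$$

Started from uniform noise, the ordinary Gibbs sampler thus comes within $2\varepsilon$ of any distribution in $O(n^2\varepsilon^{-1}\log(n/\varepsilon))$ steps. The bound depends neither on the alphabet nor on the number of modes. From an arbitrary initial string, (2) gives $O\big(n^2\varepsilon^{-1}(n\log q+\log(1/\varepsilon))\big)$ steps.

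**Example 3.3 (Two opposite strings).** Let $q=2$, let $n$ be odd, and let $p$ be uniform on the two constant strings.

- With a fixed rate $\theta\in(0,1)$, the majority indicator has variance $1/4$. By Hoeffding's inequality, its value of $\mathcal D_{\bar p}$ is exponentially small.
- With $w=(1-\varepsilon)\delta_0+\varepsilon\delta_1$, the indicator of one constant string has $\mathcal D_{\bar p}\le n\varepsilon2^{-n}$.

For fixed parameters, both relaxation times are exponential in $n$. The intermediate rates in Corollary 3.2 are what remove the bottleneck.

Two-point distributions also show that Corollary 3.2 is sharp (proof in Appendix A.3). Put $g_n=\sum_{j=1}^n\big(j(n+1-j)\big)^{-1/2}$. This is a Riemann sum for $\int_0^1(\theta(1-\theta))^{-1/2}d\theta$, so $g_n\to\pi$.

**Theorem 3.4 (Optimality).** *Let $0<\varepsilon<1/2$.*

1. *Suppose $q>2n$. Let $C$ be any Markov kernel on $\Sigma^n$ such that $\mathrm{TV}(pC,p)\le\varepsilon$ for all $p$. Then some $p$ satisfies*

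$$
t_{\rm rel}(pC)\ge\frac{(1-\varepsilon)\,g_n^2\,(n-1)^2}{\varepsilon+3n/q}.
$$

2. *For any $q\ge2$, let $p$ be uniform on two strings that differ everywhere. Every $\nu$ with $\mathrm{TV}(\nu,p)\le\varepsilon$ satisfies*

$$
t_{\rm rel}(\nu)\ge\frac{(1-2\varepsilon)\,g_n^2\,(n-1)^2}{4\varepsilon}.
$$

When $n\to\infty$, $\varepsilon\to0$ and $q\varepsilon/n\to\infty$, the first bound is $(1-o(1))\pi^2n^2/\varepsilon$. It applies to all channels, including those that corrupt positions jointly or depend on the content of the string.

### 3.1 Tensorization of entropy

The guarantees for pseudolikelihood in [14] use a stronger inequality than a spectral gap. Let $C_{\rm ent}(\nu)$ be the least constant $C$ such that

$$
\mathrm{Ent}_\nu(f)\le C\sum_{i=1}^n\mathbb E_\nu\mathrm{Ent}(f\mid Y_{-i})\qquad\text{for all } f\ge0;
$$

see [5]. The following result determines how large this constant must be if every distribution is to be approximated (proof in Appendix A.4).

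**Proposition 3.5 (Entropy constant).** *For $w=(1-\varepsilon)\delta_0+\varepsilon A$ and every $p$,*

$$
C_{\rm ent}(\bar p)\le\frac{\pi^2n}{\varepsilon}\Big(2+n\log q+\log\frac{2\sqrt n}{\varepsilon}\Big).
$$

*Conversely, let $q=2$, $n\ge80$ and $\varepsilon\le1/8$. There is a $p$ such that every $\nu$ with $\mathrm{TV}(\nu,p)\le\varepsilon$ has $C_{\rm ent}(\nu)\ge cn^2/\varepsilon$, where $c>0$ is universal.*

For binary strings, the two bounds agree up to a constant whenever $\varepsilon\ge e^{-n}$.

## 4 Faster Generation with a Self-Stopping Sampler

Theorem 3.4 concerns updates at uniformly chosen positions. We now let the predictor choose both the position and the time to stop.

**Geometric corruption.** Let $U$ be the kernel that replaces the token at one uniform position by a uniform token. Apply it $K$ times to $X\sim p$, where $\mathbb P(K=k)=\alpha(1-\alpha)^k$ for $k\ge0$. This gives

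$$
\bar p=\alpha\sum_{k\ge0}(1-\alpha)^k\,pU^k. \tag{5}
$$

To see that (5) is a case of (3), give each position a rate-one Poisson clock. Stop all the clocks at an independent exponential time $\tau$ of rate $\lambda=n\alpha/(1-\alpha)$. The number of rings then has the law of $K$, and $\Theta=1-e^{-\tau}$.

The mixture (5) is the unique solution of an affine fixed-point equation. Khelifa, Turner and Venkataramanan [13] use this Neumann-series characterization for the Ornstein–Uhlenbeck kernel. For the kernel $U$, the equation can be written in terms of single-token conditionals (proof in Appendix A.5).

**Proposition 4.1 (Balance identity).** *For the law (5), define*

$$
\phi_i(y)=\frac{1-\alpha}{nq\,\bar p_i(y_i\mid y_{-i})}.
$$

*Then, for every $y$,*

$$
1-\sum_{i=1}^n\phi_i(y)=\frac{\alpha\,p(y)}{\bar p(y)}\ge0. \tag{6}
$$

*Conversely, suppose that a law of full support has conditionals for which the left side of (6) is nonnegative everywhere. Then it has the form (5) for some $p$.*

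Combining the converse with Theorem 3.1 gives a criterion for rapid mixing that involves one string at a time and does not require weak dependence.

**Corollary 4.2 (A local criterion).** *If $\nu$ has full support and*

$$
\sum_{i=1}^n\frac1{q\,\nu_i(y_i\mid y_{-i})}\le n+\frac12\qquad\text{for every } y,
$$

*then $t_{\rm rel}(\nu)\le4n^2$.*

**The sampler.** A *run* repeats the following step at its current string $y$. With probability $\phi_i(y)$, it selects position $i$ and redraws $y_i$ from $\bar p_i(\cdot\mid y_{-i})$. With the remaining probability, it stops. A redraw counts as an update even if it returns the same token.

Selecting positions by inverse conditional probability also appears in the tempered Gibbs sampler [23]. A run is a time reversal from a random lifetime, a construction developed for diffusions by Christensen et al. [7]. Their learned stopping rules require data supported on a polar set. Here (6) supplies the stopping probability for every $p$.

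A run should start from $\bar p$, which we cannot sample directly. Rejecting short runs removes this need. Fix $\gamma\in(0,1)$ and set

$$
m=\lceil n\log(2n/\gamma)\rceil,\qquad \alpha=\frac1{m+1}. \tag{7}
$$

The *self-stopping sampler* has three steps.

1. Draw $Z\sim\mu^n$.
2. Perform independent runs from this same $Z$ until one of them makes at least $m$ updates before stopping.
3. Output the string at which that run stops.

**Theorem 4.3 (Generation in nearly linear time).** *For every $p$, the output law $p_{\rm out}$ of the self-stopping sampler satisfies*

$$
\mathrm{TV}(p_{\rm out},p)\le\gamma\qquad\text{and}\qquad p_{\rm out}\le\frac{p}{1-\gamma}.
$$

*The expected number of calls is at most $e(m+1)/(1-\gamma)$.*

The proof is in Appendix A.6. The pointwise bound implies that the output always lies in the support of $p$.

**Remark 4.4 (The linear schedule).** A uniform rate $\Theta$ corresponds to $\lambda=1$, and it gives $\bar p\ge\mu^n/(n+1)$. By Corollary 3.2(1), Gibbs sampling from $\mu^n$ comes within $\gamma$ of $\bar p$ in $O(n^2\log q\,\log(n/\gamma))$ steps. A single run from the resulting string then samples $p$ to error $\gamma$, by (11) below. So the usual linear schedule also allows generation without a noise-level input.

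## 5 Robustness with Learned Conditionals

We now replace $\bar p_i$ by an arbitrary predictor $\hat p_i$. For the self-stopping sampler, define $\hat\phi_i$ from $\hat p_i$ as in Proposition 4.1. If the $\hat\phi_i$ sum to more than one, the sampler divides them by their sum. Failure to halt counts as an output outside $\Sigma^n$. The following bounds use only the average loss (4) (proof in Appendix A.7).

**Theorem 5.1 (Stability).** *For every $p$ and every predictor, the following hold.*

1. *Let $w=(1-2\varepsilon)\delta_0+\varepsilon A+\varepsilon\delta_1$, with $0<\varepsilon\le1/2$. After $t$ steps from $\mu^n$, the learned Gibbs sampler satisfies*

$$
\mathrm{TV}(p_{\rm out},p)\le2\varepsilon+\frac1{2\sqrt\varepsilon}\exp\Big(-\frac{\varepsilon t}{\pi^2n^2}\Big)+\sqrt{\frac{t\eta}{2\varepsilon}} .
$$

2. *Under (5) and (7), the learned self-stopping sampler satisfies*

$$
\mathrm{TV}(p_{\rm out},p)\le\gamma+e(m+1)\big(18\sqrt\eta+4n\eta\big).
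$$

*Aborting it after $B$ calls adds at most $e(m+1)/B$ to this bound.*

Since total variation is at most one, the second bound gives error $\gamma+O\big(n\sqrt\eta\,\log(2n/\gamma)\big)$. No other use of the predictor improves the dependence on $\eta$ by more than the logarithm (proof in Appendix A.8).

**Theorem 5.2 (Necessary accuracy).** *Consider the corruption (5) with $\lambda\le1$, which includes the choice (7). Fix $\eta>0$ and any rule that maps predictors to output laws. There are a law $p$ and a predictor with excess loss at most $\eta$ such that*

$$
\mathrm{TV}(p_{\rm out},p)\ge c\min\{1,n\sqrt\eta\},
$$

*where $c>0$ is universal.*

**Training on trajectories.** The factor $n$ in Theorem 5.2 comes from measuring accuracy by the loss (4). The same predictors can be fitted by a different objective.

Corrupt each of $N$ independent examples as in (5), recording the successive strings and positions. Read backwards, the record of example $j$ is a run $\Gamma_j$ from the corrupted string $Z_j$. Let $\hat Q_z$ be the law of a learned run from $z$, and choose a predictor that maximizes

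$$
\prod_{j=1}^N\hat Q_{Z_j}(\Gamma_j). \tag{8}
$$

Each factor is a product of selection, token and stopping probabilities. Evaluating it takes $m+1$ calls on average and needs no partition function.

**Theorem 5.3 (Sample complexity).** *Assume (5) and (7). Let $\mathcal F$ be a finite class of predictors that contains $(\bar p_i)_{i\le n}$. With probability at least $1-\zeta$, the self-stopping sampler of any maximizer of (8) over $\mathcal F$ satisfies*

$$
\mathrm{TV}(p_{\rm out},p)\le\gamma+e\sqrt{\frac{2\log(|\mathcal F|/\zeta)}{N}}.
$$

The proof is in Appendix A.9. This is the length-independent rate known for next-token prediction with the log loss [9].

## 6 Discussion and Future Work

Slow mixing is not an inherent limit on generation from single-token conditionals. Corrupting an $\varepsilon$ fraction of the examples at a hidden random rate gives every distribution a quadratic relaxation time, and the cosine schedule attains the best possible constant. With a geometric number of replacements, the conditionals also determine when generation should stop. The cost then falls to a nearly linear number of calls.

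**Future directions and limitations.** Our results concern predictors trained with the stated corruptions, so they do not contradict the slow mixing shown in [20]. They also say nothing about the cost of representing or fitting the conditionals of $\bar p$. The self-stopping sampler uses all $n$ conditionals at each step, and its cost grows by a factor $n$ if these must be computed separately.

Two quantitative questions remain. Our bound for Gibbs sampling from the worst initial string exceeds the relaxation time by a factor of order $n\log q$, and we do not know whether this is needed. We also do not know whether Theorem 5.2 holds for every law of the rate.

## A Proofs

### A.1 Proof of Theorem 3.1

We may assume $\Lambda(w)<\infty$. Fix $f$, and write

$$
F(x,\theta)=\mathbb E_{\nu_{x,\theta}}f,\qquad D(x,\theta)=\mathcal D_{\nu_{x,\theta}}(f).
$$

By (1), $\mathcal D_\nu(f)$ is a minimum of linear functions of $\nu$, so it is concave in $\nu$. Hence

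$$
\mathbb E\int_0^1D(X,s)\,w'(s)\,ds\le\mathbb E\,D(X,\Theta)\le\mathcal D_{\bar p}(f). \tag{9}
$$

*Variance within components.* Each $\nu_{x,\theta}$ is a product measure. The Efron–Stein inequality gives $\mathrm{Var}_{\nu_{x,\theta}}(f)\le D(x,\theta)$. By (9), the average of these variances is at most $\mathcal D_{\bar p}(f)$.

*Variance between components.* Fix $x$ and $\theta\in(0,1)$, and let $Y\sim\nu_{x,\theta}$. Let $\ell_i(v)$ be the derivative in $\theta$ of $\log\mathbb P(Y_i=v)$. Then $\ell_i(Y_i)$ has mean zero and is independent of $Y_{-i}$.

With $c=1-1/q$, the token $Y_i$ differs from $x_i$ with probability $c\theta$, and in that case it is uniform over the other tokens. Thus

$$
\mathbb E\,\ell_i(Y_i)^2=\frac{c^2}{c\theta(1-c\theta)}=I(\theta).
$$

Differentiating the product measure gives

$$
\partial_\theta F(x,\theta)=\sum_i\mathbb E\big[f(Y)\,\ell_i(Y_i)\big]=\sum_i\mathbb E\Big[\big(f(Y)-\mathbb E[f\mid Y_{-i}]\big)\ell_i(Y_i)\Big].
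$$

By Cauchy–Schwarz, $|\partial_\theta F(x,\theta)|^2\le nI(\theta)D(x,\theta)$.

The endpoint $F(x,1)=\mathbb E_{\mu^n}f$ does not depend on $x$. Integrating from $\theta$ to $1$ and applying Cauchy–Schwarz again,

$$
\big(F(x,\theta)-\mathbb E_{\mu^n}f\big)^2\le n\int_\theta^1\frac{I(s)}{w'(s)}\,ds\ \int_0^1D(x,s)\,w'(s)\,ds .
$$

Now average over the independent variables $X$ and $\Theta$. The first integral has mean $\Lambda(w)$ by Fubini's theorem, and the second is controlled by (9). Therefore $\mathrm{Var}\,F(X,\Theta)\le n\Lambda(w)\mathcal D_{\bar p}(f)$.

The law of total variance gives $\mathrm{Var}_{\bar p}(f)\le(1+n\Lambda(w))\mathcal D_{\bar p}(f)$, which proves the theorem. ∎

### A.2 Proof of Corollary 3.2

For the uniform law, $\Lambda(w)=\int_0^1\theta I(\theta)\,d\theta=\log q$.

Suppose $w\ge\varepsilon A$. Let $a$ be the density of $A$, and write $A(\theta)$ for its distribution function. Then $W\le1-\varepsilon+\varepsilon A(\theta)$, $w'\ge\varepsilon a$ and $I\le\pi^2a^2$. Hence

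$$
\Lambda(w)\le\frac{\pi^2}{\varepsilon}\int_0^1\big(1-\varepsilon+\varepsilon A(\theta)\big)a(\theta)\,d\theta=\frac{\pi^2}{\varepsilon}-\frac{\pi^2}2 .
$$

Part 2 follows because $n\le\pi^2n^2/2$.

In part 3, the string is left untouched with probability at least $1-\varepsilon$. All of its tokens are replaced with probability

$$
\varepsilon\int_0^1\theta^na(\theta)\,d\theta=\varepsilon\binom{2n}n4^{-n}\ge\frac{\varepsilon}{2\sqrt n}.
$$

This proves the two claims about $\bar p$. The final bound follows from (2) with $M=2\sqrt n/\varepsilon$. ∎

### A.3 Proof of Theorem 3.4

*A test function.* For $0\le j<n$, let $\Delta_j=((j+1)(n-j))^{-1/2}$. Define $g(k)=\sum_{j<k}\Delta_j$, so that $g(0)=0$ and $g(n)=g_n$. Let $k_x(y)$ count the positions where $y$ agrees with $x$, and put $f_x=g\circ k_x$.

If $y_{-i}$ has $j$ agreements with $x_{-i}$, set

$$
c_i^x(y_{-i})=g(j)+\frac{j}{n-1}\Delta_j .
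$$

Suppose $k_x(y)=k$. The residual $f_x(y)-c_i^x(y_{-i})$ equals $\frac{n-k}{n-1}\Delta_{k-1}$ at each of the $k$ agreeing positions. It equals $-\frac{k}{n-1}\Delta_k$ at each of the others. All residuals vanish if $k\in\{0,n\}$. Otherwise,

$$
\sum_i\big(f_x(y)-c_i^x(y_{-i})\big)^2=\frac1{(n-1)^2}\Big(\frac{(n-k)^2}{n-k+1}+\frac{k^2}{k+1}\Big)\le\frac n{(n-1)^2}. \tag{10}
$$

*Part 2.* Let $x$ and $x'$ be the two strings. The law $\nu$ puts mass at most $\varepsilon$ outside them, so (1) and (10) give $\mathcal D_\nu(f_x)\le\varepsilon n/(n-1)^2$. Each of the two strings has mass at least $1/2-\varepsilon$, and the values of $f_x$ there differ by $g_n$. Hence $\mathrm{Var}_\nu(f_x)\ge(1-2\varepsilon)g_n^2/4$, which proves the claim.

*Part 1.* Applying the hypothesis to point masses gives $C(x,x)\ge1-\varepsilon$ for all $x$. For a pair $x,x'$, put

$$
\nu=\tfrac12\big(C(x,\cdot)+C(x',\cdot)\big),\qquad S=\{y:k_x(y)>0\text{ and }k_{x'}(y)>0\}.
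$$

Choose $x$ and $x'$ independently and uniformly. A draw from $C(x,\cdot)$ is independent of $x'$, so it agrees with $x'$ somewhere with probability at most $n/q$. The same holds with the roles exchanged. Thus some pair has $\nu(S)\le n/q<1-\varepsilon$. This pair differs everywhere, since otherwise both strings would lie in $S$.

Take $f=f_x-f_{x'}$ and $c_i=c_i^x-c_i^{x'}$. The sum of squared residuals is zero at $x$ and at $x'$. By (10), it is at most $n/(n-1)^2$ outside $S$, and at most four times that on $S$. Therefore

$$
\mathcal D_\nu(f)\le\frac n{(n-1)^2}\Big(\varepsilon+\frac{3n}q\Big).
$$

The function $f$ takes each of the values $\pm g_n$ with probability at least $(1-\varepsilon)/2$. So $\mathrm{Var}_\nu(f)\ge(1-\varepsilon)g_n^2$, and the claim holds for $p=(\delta_x+\delta_{x'})/2$. ∎

### A.4 Proof of Proposition 3.5

*Upper bound.* Rothaus' lemma [2, Lemma 5.1.4] states that

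$$
\mathrm{Ent}(h^2)\le\mathrm{Ent}\big((h-\mathbb Eh)^2\big)+2\,\mathrm{Var}(h).
$$

Let $p_*=\min_y\bar p(y)$. Since $(h-\mathbb Eh)^2\le\mathrm{Var}(h)/p_*$ pointwise, the right side is at most $(2+\log(1/p_*))\mathrm{Var}(h)$.

Under any law, $\mathrm{Var}(\sqrt f)\le\mathrm{Ent}(f)$. Indeed, when $\mathbb Ef=1$, Jensen's inequality gives

$$
\mathbb E[f\log f]\ge-2\log\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2.
$$

Apply Corollary 3.2 to $h=\sqrt f$, and then use this inequality conditionally on each $Y_{-i}$. We obtain

$$
\mathrm{Ent}_{\bar p}(f)\le\Big(2+\log\frac1{p_*}\Big)\frac{\pi^2n}\varepsilon\sum_i\mathbb E_{\bar p}\mathrm{Ent}(f\mid Y_{-i}).
$$

Finally, $p_*\ge\varepsilon q^{-n}/(2\sqrt n)$.

*Lower bound.* By greedy packing and Hoeffding's inequality, there is a set of $M\ge e^{n/8}$ binary strings with pairwise Hamming distances greater than $n/4$. Let $p$ be uniform on this set. The balls $B_x$ of radius $r=\lfloor n/8\rfloor$ around its elements are disjoint.

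Suppose $\mathrm{TV}(\nu,p)\le\varepsilon\le1/8$. Each of the following conditions fails for at most $M/4$ centers $x$:

$$
\nu(x)\ge\frac1{2M},\qquad \nu(B_x)\le\frac4M,\qquad \nu(B_x\setminus\{x\})\le\frac{4\varepsilon}M .
$$

Fix a center that satisfies all three, and let $f(y)=\big(1-\mathrm{dist}(y,x)/r\big)_+^2$. Then $1/(2M)\le\mathbb Ef\le4/M$, and $f\log f\ge-\mathbf 1_{B_x}/e$. Hence

$$
\mathrm{Ent}_\nu(f)\ge\frac{\log(M/4)-8/e}{2M}\ge\frac{n/8-5}{2M}.
$$

For any $c>0$ and under any law,

$$
\mathrm{Ent}(f)\le\mathbb E\big[f\log(f/c)-f+c\big]\le\mathbb E\big[(f-c)^2/c\big].
$$

Apply this given $Y_{-i}$, with $c$ the larger of the two possible values of $f$. If both values are zero, the conditional entropy vanishes. Otherwise $(f-c)^2/c\le4(\sqrt c-\sqrt f)^2\le4/r^2$, and the left side is zero unless $Y\in B_x\setminus\{x\}$. Therefore

$$
\sum_i\mathbb E_\nu\mathrm{Ent}(f\mid Y_{-i})\le\frac{16n\varepsilon}{r^2M}.
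$$

It follows that $C_{\rm ent}(\nu)\ge(n/8-5)r^2/(32n\varepsilon)$. For $n\ge80$, this is at least a universal constant times $n^2/\varepsilon$. ∎

### A.5 Proofs of Proposition 4.1 and Corollary 4.2

For any law $\nu$ of full support,

$$
\frac{(\nu U)(y)}{\nu(y)}=\frac1n\sum_{i=1}^n\frac1{q\,\nu_i(y_i\mid y_{-i})}.
$$

The series (5) satisfies $\bar p=\alpha p+(1-\alpha)\bar pU$. Dividing by $\bar p(y)$ gives (6).

For the converse, define $p=(\nu-(1-\alpha)\nu U)/\alpha$. It has total mass one, and the hypothesis says that it is nonnegative. Iterating $\nu=\alpha p+(1-\alpha)\nu U$ gives (5).

For the corollary, note that $n/(1-\alpha)=n+\lambda$. Its hypothesis therefore says that $\nu$ has the form (5) with $\lambda=1/2$. For this value, $W(\theta)=1-\sqrt{1-\theta}$ and $w'(\theta)=1/(2\sqrt{1-\theta})$. Substituting $s=\sqrt{1-\theta}$,

$$
\Lambda(w)\le\int_0^1\frac{2\,(1-\sqrt{1-\theta})}{\theta\sqrt{1-\theta}}\,d\theta=\int_0^1\frac{4\,ds}{1+s}=4\log2 .
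$$

Theorem 3.1 gives $t_{\rm rel}(\nu)\le n+4n^2\log2\le4n^2$. ∎

### A.6 Proof of Theorem 4.3

*A run reverses the corruption.* Let $Q_z$ be the law of a run from $z$. A run records its strings and its selected positions. If $y'$ agrees with $y$ outside position $i$, then

$$
\bar p(y)\,\phi_i(y)\,\bar p_i(y_i'\mid y_{-i})=\frac{1-\alpha}{nq}\,\bar p(y').
$$

Consider a run $\Gamma$ that visits $y^0,\dots,y^k$ and then stops. Applying this identity $k$ times, followed by (6), gives

$$
\bar p(y^0)\,Q_{y^0}(\Gamma)=\alpha(1-\alpha)^k\,p(y^k)\,(nq)^{-k}. \tag{11}
$$

The right side is the probability that the corruption starts at $y^k$, makes $k$ replacements and follows $\Gamma$ backwards.

Thus a run started from $Y^0\sim\bar p$ makes a geometric number $K$ of updates. Its final string has law $p$ and is independent of $K$. Summing (11) also gives

$$
\mathbb P(Y^0=z,\ K\ge m)=(1-\alpha)^m(\bar pU^m)(z),\qquad \mathbb P(K\ge j,\ Y^j=y)=(1-\alpha)^j\,\bar p(y). \tag{12}
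$$

*An ideal start.* Define the *ideal sampler* by drawing $Z$ from $\rho=\bar pU^m$ in step 1. By (12), a run from $z$ is accepted with probability

$$
h(z)=(1-\alpha)^m\rho(z)/\bar p(z)>0.
$$

The initial string and the accepted run have joint law

$$
\frac{\rho(z)\,Q_z(\Gamma)\,\mathbf 1\{K\ge m\}}{h(z)}=\frac{\bar p(z)\,Q_z(\Gamma)\,\mathbf 1\{K\ge m\}}{(1-\alpha)^m}.
$$

This is the law (11) conditioned on $K\ge m$. The ideal output therefore has law exactly $p$.

The expected number of runs started at $z$ is

$$
\frac{\rho(z)}{h(z)}=\Big(1+\frac1m\Big)^m\bar p(z)\le e\,\bar p(z). \tag{13}
$$

Given $Z$, each run is independent of the earlier runs, which determine whether it is performed. A run from $\bar p$ uses $\mathbb E[K+1]=m+1$ calls. By (13), the ideal sampler uses at most $e(m+1)$ calls in expectation.

*The uniform start.* In $m$ applications of $U$, every position is selected with probability at least $1-ne^{-m/n}\ge1-\gamma$. On this event the resulting string is uniform. Hence $\rho\ge(1-\gamma)\mu^n$.

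It follows that $\mathrm{TV}(\rho,\mu^n)\le\gamma$. It also follows that replacing $\rho$ by $\mu^n$ multiplies the expectation of any nonnegative quantity by at most $1/(1-\gamma)$. These two facts give all three claims. ∎

### A.7 Proof of Theorem 5.1

*Part 1.* Here $\mu^n\le\bar p/\varepsilon$. By stationarity, the law of the exact chain is at most $\bar p/\varepsilon$ at every step. The chain rule then bounds the KL divergence from the exact path law to the learned path law by $t\eta/\varepsilon$. Pinsker's inequality gives the last term of the claim. The other two terms follow from $\mathrm{TV}(\bar p,p)\le2\varepsilon$, Corollary 3.2(2) and (2).

*Part 2: reduction to one run.* Define

$$
d_{\rm run}=\mathbb E_{Z\sim\bar p}\,\mathrm{TV}(Q_Z,\hat Q_Z).
$$

Couple the initial strings of the learned and ideal samplers maximally. While the samplers agree, couple their successive runs maximally as well. By (13) and a union bound, they ever disagree with probability at most $\gamma+e\,d_{\rm run}$. Therefore

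$$
\mathrm{TV}(p_{\rm out},p)\le\gamma+e\,d_{\rm run}. \tag{14}
$$

Samplers that agree make the same number of calls. The statement about aborting follows from Markov's inequality for the ideal sampler.

*Reduction to one step.* Let $d(y)$ be the total variation distance between the exact and learned laws of one step at $y$, with stopping as one possible outcome. Coupling step by step and using (12),

$$
d_{\rm run}\le\sum_{j\ge0}(1-\alpha)^j\,\mathbb E_{\bar p}d=(m+1)\,\mathbb E_{\bar p}d. \tag{15}
$$

The two laws on $\{1,\dots,n,\text{stop}\}$ are at distance at most $\sum_i|\hat\phi_i-\phi_i|$. This is immediate when $\sum_j\hat\phi_j\le1$. Otherwise their distance equals $\sum_i\big(\hat\phi_i/\sum_j\hat\phi_j-\phi_i\big)_+$, which obeys the same bound. Thus

$$
d\le\min\Big\{1,\sum_i|\hat\phi_i-\phi_i|\Big\}+\sum_i\phi_i\,\mathrm{TV}(\bar p_i,\hat p_i). \tag{16}
$$

Let $Y\sim\bar p$, and put $r_i=1/(q\,\bar p_i(Y_i\mid Y_{-i}))$. Then $\phi_i\le r_i/n$ and $\mathbb E[r_i\mid Y_{-i}]=1$. The distance $\mathrm{TV}(\bar p_i,\hat p_i)$ depends only on $Y_{-i}$. By the inequalities of Pinsker and Jensen, the last sum in (16) has mean at most $\sqrt{\eta/2}$.

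*A second moment.* For every token $v$, the representation (3) gives $q\,\bar p_i(v\mid Y_{-i})\ge\mathbb E[\Theta\mid Y_{-i}]$. Since $\phi_i\le1$ at every string, we also have $q\,\bar p_i(v\mid Y_{-i})\ge(1-\alpha)/n\ge1/(2n)$. Averaging these two bounds and applying Jensen's inequality,

$$
r_i\le2\,\mathbb E\Big[\frac1{\Theta+1/(2n)}\,\Big|\,Y_{-i}\Big].
$$

Multiply by $r_i$, take expectations, and use $\Theta\ge\min(\tau,1)/2$. Since $\lambda=n/m\le1/\log(2n)$,

$$
\mathbb Er_i^2\le2\Big(\int_0^1\frac{2\lambda\,ds}{s+1/n}+2\Big)=4\lambda\log(1+n)+4\le8 .
$$

*The selection error.* Put $u_i=\big(\hat p_i(Y_i\mid Y_{-i})/\bar p_i(Y_i\mid Y_{-i})\big)^{1/2}$, so that $\hat\phi_i=\phi_i/u_i^2$. The squared Hellinger distance is at most the KL divergence, which gives $\mathbb E(1-u_i)^2\le\eta_i$.

By Markov's inequality and a union bound, some $u_i$ is below $1/2$ with probability at most $4n\eta$. For $u\ge1/2$, we have $|u^{-2}-1|\le6|1-u|$. The first term of (16) therefore has mean at most

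$$
4n\eta+\frac6n\sum_i\mathbb E\big[r_i\,|1-u_i|\big]\le4n\eta+6\sqrt{8\eta}.
$$

Since $6\sqrt8+1/\sqrt2<18$, we obtain $\mathbb E_{\bar p}d\le18\sqrt\eta+4n\eta$. Substituting into (15) and (14) completes the proof. ∎

### A.8 Proof of Theorem 5.2

*Two data distributions.* Fix a string $x$ and a number $b\in(0,1/2]$. Let $\sigma$ be uniform on $[\log(4/3),\log2]$, and define

$$
p=\delta_x,\qquad p'=(1-b)\,\delta_x+b\,\mathbb E\,\nu_{x,\,1-e^{-\sigma}} .
$$

Under $p'$, the first token differs from $x_1$ with probability at least $b/8$. Hence $\mathrm{TV}(p,p')\ge b/8$.

Corrupting at rate $1-e^{-\sigma}$ and then at rate $1-e^{-\tau}$ is the same as corrupting at rate $1-e^{-\sigma-\tau}$. Computing the density of $\sigma+\tau$ gives

$$
\bar p'=\int_0^\infty\lambda e^{-\lambda s}G(s)\,\nu_{x,1-e^{-s}}\,ds,\qquad G(s)=1-b+b\,\mathbb E\big[e^{\lambda\sigma}\mathbf 1\{\sigma\le s\}\big].
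$$

From now on, let $(\tau,Y)$ follow the corruption of $p$. Then

$$
R(y):=\frac{\bar p'(y)}{\bar p(y)}=\mathbb E[G(\tau)\mid Y=y]\ge\frac12 .
$$

Use the conditionals of $\bar p'$ as the predictor. Its excess loss under $p'$ is zero. Under $p$,

$$
\eta_i=\mathbb E\big[\log\mathbb E[R\mid Y_{-i}]-\log R\big]\le2\,\mathbb E\,\mathrm{Var}(R\mid Y_{-i}), \tag{17}
$$

because the second derivative of $-\log$ is at most $4$ on $[1/2,\infty)$.

*The ratio varies slowly.* Let $\beta=(1-1/q)(1-e^{-\tau})$ be the probability, given $\tau$, that a token differs from that of $x$. Regard $G$ as a function of $\beta$. It is constant on $[0,1/8]$, and it extends as a constant to $[1/2,1]$. Where it varies, $dG/d\tau\le2b/\log(3/2)<5b$ and $d\beta/d\tau\ge1/4$. So $G$ is $L$-Lipschitz in $\beta$, with $L=20b$.

Put $\bar\beta=\mathbb E[\beta\mid Y_{-i}]$. We claim that

$$
\mathrm{Var}(R\mid Y_{-i})\le256L^2\,\mathbb E\big[(\beta-\bar\beta)^4\mid Y_{-i}\big]. \tag{18}
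$$

The token $Y_i$ carries information about $\tau$ only through the indicator $J=\mathbf 1\{Y_i\ne x_i\}$. Hence $R=\mathbb E[G\mid Y_{-i},J]$. Since $J$ is binary and has conditional mean $\beta$ given $(\tau,Y_{-i})$,

$$
\mathrm{Var}(R\mid Y_{-i})=\frac{\mathrm{Cov}(G,\beta\mid Y_{-i})^2}{\bar\beta(1-\bar\beta)}\le\frac{L^2\,\mathbb E[(\beta-\bar\beta)^4\mid Y_{-i}]}{\bar\beta(1-\bar\beta)} .
$$

This proves (18) when $\bar\beta\in[1/16,9/16]$.

For other values of $\bar\beta$, we have $G(\beta)=G(\bar\beta)$ unless $|\beta-\bar\beta|\ge1/16$. Thus $(G(\beta)-G(\bar\beta))^2\le256L^2(\beta-\bar\beta)^4$. The inequality $\mathrm{Var}(R\mid Y_{-i})\le\mathrm{Var}(G\mid Y_{-i})$ then gives (18) in this case too.

*Conclusion.* Let $\hat\beta$ be the fraction of positions other than $i$ where $Y$ differs from $x$. Given $\tau$, it is an average of $n-1$ independent Bernoulli variables with mean $\beta$. The binomial fourth moment gives

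$$
\mathbb E(\beta-\hat\beta)^4\le\frac1{4(n-1)^2}\le\frac1{n^2}.
$$

Since $\bar\beta-\hat\beta=\mathbb E[\beta-\hat\beta\mid Y_{-i}]$, the triangle inequality in $L^4$ yields $\mathbb E(\beta-\bar\beta)^4\le16/n^2$.

By (17) and (18), the excess loss under $p$ is at most $Cb^2/n^2$ for a universal constant $C$. Choose $b=\min\{1/2,n\sqrt{\eta/C}\}$. The same predictor then has excess loss at most $\eta$ under both $p$ and $p'$. Any output law is at distance at least $b/16$ from one of them. ∎

### A.9 Proof of Theorem 5.3

By (11), the pairs $(Z_j,\Gamma_j)$ are independent with law $\bar p(z)Q_z(\Gamma)$. For a predictor in $\mathcal F$, let

$$
H=\mathbb E\sqrt{\hat Q_Z(\Gamma)/Q_Z(\Gamma)}
$$

be the Hellinger affinity between this law and its learned counterpart. Apply Markov's inequality to the square root of the likelihood ratio. The probability that this predictor has likelihood at least that of the exact one is then at most $H^N$.

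By a union bound, with probability at least $1-\zeta$, every maximizer of (8) has $H^N\ge\zeta/|\mathcal F|$. On this event,

$$
d_{\rm run}\le\sqrt{1-H^2}\le\sqrt{-2\log H}\le\sqrt{\frac{2\log(|\mathcal F|/\zeta)}N}.
$$

The theorem follows from (14). ∎
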